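\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recovering Equilibria from a Weak Signal: A Sharp $\log\log n$ Threshold for Low-Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact recovery of the pure-strategy Nash equilibria (PSNE) of a sparse $n$-player linear influence game with strictly positive equilibrium payoffs. Only a fraction $\nu=n^{-\beta}$ of the observations are drawn from the equilibria, for a constant $\beta>0$, and the rest are uniform noise. For every fixed odd $k\ge3$ we construct games of in-degree $k$ on which three classes of methods need $\nu^{-2+o(1)}$ samples: sums of arbitrary functions of at most $s_k=\ln\ln n/\ln(1+k^{-2})$ samples each, polynomials of degree $o(\log n\log\log n)$, and algorithms making $n^{o(\log\log n)}$ statistical queries. The value $s_k$ is sharp for telling signal from noise, including its constant. In every game with the same normalized payoff margin, tests on $(1+o(1))s_k$ samples at a time discard all the noise and keep all but $n^{o(1)}$ of the other samples. Consequently, if the in-degree is bounded and every local equilibrium pattern has probability $n^{-o(1)}$, an exact membership test for the PSNE set can be computed from a nearly optimal $\nu^{-1-o(1)}$ samples in time $n^{O(\log\log n)}$.
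\end{abstract}

\section{Introduction and Related Work}
A graphical game \cite{kls} describes many strategic agents through payoffs that each depend on a few neighbors. Its pure-strategy Nash equilibria (PSNE) are the outcomes it predicts, and questions such as which agents are most influential \cite{io} are questions about the PSNE set. In applications this set has to be inferred from records of joint actions, which reveal neither the payoffs nor which records are equilibria.

Honorio and Ortiz \cite{ho} modeled such records as a mixture: with probability $\nu$ one sees a random equilibrium, and otherwise a uniformly random joint action. Ghoshal and Honorio \cite{gh16} asked for a method that is efficient in time and in samples at once. They studied linear influence games of in-degree $k$ that are \emph{strict}, meaning that all equilibrium payoffs are positive, and stated that $\ell_1$-regularized logistic regression recovers the PSNE set from $O(\mathrm{poly}(k)\log n)$ samples. They also observed that their bound improves as the signal weakens. That cannot persist, since $o(1/\nu)$ samples usually contain no signal at all (Remark~\ref{rem:source}). The natural candidates for the correct dependence are $\nu^{-1}$, the cost of seeing the signal, and $\nu^{-2}$, the cost of seeing it in an average. The known sample lower bounds \cite{gh17,hon} are information-theoretic and do not distinguish efficient from inefficient methods.

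In this paper we locate the transition between these two rates. Say that a statistic has \emph{order} $s$ if it is a sum of arbitrary functions of at most $s$ samples each. The logistic loss and its derivatives have order one. Put
\[
s_k=\frac{\ln\ln n}{\ln(1+k^{-2})}.
\]
For fixed $k$ and $\nu=n^{-\beta}$ we prove the following.
\begin{enumerate}
\item \emph{Lower bounds (Theorems \ref{thm:lower} and \ref{thm:sq}).} For odd $k\ge3$ there is a random strict game, with nonzero weights $\pm1$, that has the following property. Given at most $\nu^{-2}n^{-\eps}$ samples, every statistic of order at most $s_k$ has vanishing correlation with every feature of the game. The same holds for polynomials of degree at most $\eps k^2\ln n\ln\ln n$. Statistical query algorithms need $n^{\Omega(\eps k^2\ln\ln n)}$ queries.
\item \emph{A matching method (Theorem \ref{thm:upper}).} For every game with normalized payoff margin $\gamma$, tests on $(1+o(1))\ln\ln n/\ln(1+\gamma^2)$ samples at a time remove all the noise and lose only $n^{o(1)}$ signal samples. Our hard games have $\gamma=1/k$, so the two thresholds agree. For strict games of in-degree $k$ whose local equilibrium patterns have probability $n^{-o(1)}$, this gives exact recovery from $\nu^{-1-o(1)}$ samples in time $n^{O(\log\log n)}$. The output is a membership test for the PSNE set.
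\end{enumerate}
The threshold comes from strictness. If $r$ is even, the coordinatewise product of $r$ random equilibria has a coordinate sum whose second moment exceeds that of noise by a fraction $\Omega(\gamma^r)$. Over the exponentially many products of $s$ samples, the squares of these excesses add up to about $(1+\gamma^2)^s$. This evidence pays for a search over all $s$-tuples once it slightly exceeds $\ln n$.

The closest results concern other problems. Feldman et al.\ \cite{fgrvx} proved a quadratic statistical query barrier for the planted biclique distribution. That distribution is the above mixture for a game in which most players are indifferent, which strictness forbids, and the best known algorithms in its hard regime take time $n^{\Theta(\log n)}$. Diakonikolas et al.\ \cite{dgklp} proved a similar quadratic barrier for linear regression with oblivious contamination. Low-order statistics are the low coordinate degree functions of Hopkins \cite{hop} and Kunisky \cite{kun}, with a whole sample as one coordinate, as in Brennan et al.\ \cite{bbhls}. Multiplying a few vectors to manufacture many is an idea from the standard proof of the Goldreich--Levin theorem \cite{gl} and from Lyubashevsky \cite{lyu}. Our lower bounds are unconditional, but only for the stated classes. Such bounds do not imply hardness for all algorithms \cite{bhjk,cl}.

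Section \ref{sec:prelim} defines the games and the classes of methods, and Section \ref{sec:problem} states the recovery problem. Section \ref{sec:results} contains the construction, the method and all proofs. Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Linear Influence Games}
A linear influence game (LIG) $\G$ is given by a real $n\times n$ matrix $W$ with zero diagonal and a vector $b\in\mathbb R^n$. At a joint action $\x\in\{\pm1\}^n$, player $i$ receives
\[
u_i(\x)=x_i\Big(\sum_jW_{ij}x_j-b_i\Big).
\]
The PSNE set is $\NE(\G)=\{\x: u_i(\x)\ge0\text{ for all }i\}$, and we always assume it is nonempty. The game is \emph{$k$-sparse} if each row of $W$ has at most $k$ nonzero entries. It is \emph{strict} if $u_i(\x)>0$ for all $i$ and all $\x\in\NE(\G)$. A strict game has \emph{margin} $\gamma$ if
\begin{equation}\label{eq:margin}
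u_i(\x)\ge\gamma\Big(\sum_j|W_{ij}|+|b_i|\Big)\qquad\text{for all $i$ and all }\x\in\NE(\G).
\end{equation}

\subsection{Classes of Methods}
A \emph{statistic} is a real function $T$ of samples $\x^{(1)},\dots,\x^{(m)}\in\{\pm1\}^n$. It has \emph{order} at most $s$ if it is a sum of functions that each depend on at most $s$ samples. These functions need not be efficiently computable. Its \emph{degree} is its degree as a multilinear polynomial in the $mn$ signs.

A \emph{statistical query} algorithm with sample size $m$ accesses a distribution $P$ through the oracle $\mathrm{VSTAT}(m)$ of \cite{fgrvx}. Given $f:\{\pm1\}^n\to[0,1]$ with $\E_Pf=a$, the oracle may return any number within $\max\{1/m,\sqrt{a(1-a)/m}\}$ of $a$. This covers gradient methods for logistic regression that tolerate errors of this size in the gradients.

Norms and inner products of functions refer to the uniform probability measure. Asymptotic notation refers to $n\to\infty$, and its constants may depend on $k$ and $\gamma$.

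\section{Problem Formulation}\label{sec:problem}
Let $\mu_\G$ be uniform on $\NE(\G)$ and $\U$ uniform on $\{\pm1\}^n$. We observe $m$ independent samples from
\begin{equation}\label{eq:model}
P_\G=\nu\,\mu_\G+(1-\nu)\,\U .
\end{equation}
This is the model of \cite{ho,gh16}, whose parameter is $q=\nu+(1-\nu)|\NE(\G)|/2^n$. We call a sample \emph{signal} or \emph{noise} according to the component that produced it. The symbols $\E_0$ and $\Var_0$ refer to $m$ samples of pure noise. The goal is to output a description of $\NE(\G)$.

A \emph{pattern} is an assignment of actions to some $k+1$ players, and it is \emph{feasible} if it occurs in an equilibrium. In a $k$-sparse game,
\begin{equation}\label{eq:local}
\x\in\NE(\G)\iff\text{every pattern of $\x$ is feasible.}
\end{equation}
Indeed, if $\x$ agrees with an equilibrium on player $i$ and its in-neighbors, then $u_i(\x)\ge0$. So the list of feasible patterns is a polynomial-time membership test for the PSNE set.

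Let $\pmin$ be the least probability of a feasible pattern under $\mu_\G$. Under $P_\G$, an infeasible pattern has probability $(1-\nu)2^{-k-1}$, and a feasible one has at least $\nu\pmin$ more. By Hoeffding's inequality, thresholding pattern frequencies recovers the PSNE set from $O((\nu\pmin)^{-2}\log n)$ samples, given $\nu$ and $\pmin$. This takes polynomial time and uses statistics of order one. We ask what it takes to improve on its factor $\nu^{-2}$.

\section{Method and Results}\label{sec:results}
We first describe the games used in the lower bounds and the method that matches them.

\paragraph{The block ensemble.} Let $k\ge3$ be odd, let $h=k+1$ divide $n$, and put $N=n/h$. Choose a uniformly random partition of the players into $N$ blocks of size $h$, and independent uniform signs $\sigma_1,\dots,\sigma_n$. Set $W_{ij}=-\sigma_i\sigma_j$ for distinct players in the same block. All other weights and all biases are zero. Up to renaming each player's actions, these are anti-coordination games of the type simulated in \cite{gh16}, on a graph made of cliques.

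If $\Sigma$ is the sum of $\sigma_jx_j$ over the block of $i$, then $u_i(\x)=1-\sigma_ix_i\Sigma$. Since $\Sigma$ is even, $\x$ is an equilibrium exactly when all block sums vanish, and then every payoff is $1$. Thus each game is strict and $k$-sparse, with margin $1/k$ and $\pmin\ge2^{-h^2}$.

A fixed joint action is an equilibrium with probability $(\binom{h}{h/2}2^{-h})^N=o(1)$. Hence an output that is independent of $\G$ equals $\NE(\G)$ with probability $o(1)$. In particular, every method fails when $m\nu\to0$.

\paragraph{The product filter.} Given $\gamma$, let $s$ be the least integer with $(1+\gamma^2)^s\ge\ln n\,(\ln\ln n)^3$, so that
\[
s=(1+o(1))\frac{\ln\ln n}{\ln(1+\gamma^2)}.
\]
Choose an even $r\in[2,s+1]$ that maximizes $\binom{s}{r-1}\gamma^{2r}$, and put $M=\binom s{r-1}$ and $\delta=\gamma^r/4$. For $S\subseteq[m]$ define
\[
Z_S=\frac1{\sqrt n}\sum_{i=1}^n\prod_{l\in S}x_i^{(l)}.
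\]
The filter \emph{marks} sample $l$ if one of the following tests succeeds.
\begin{enumerate}
\item[(a)] For some $S\ni l$ with $|S|\le s$, we have $|Z_S|>\ln n$.
\item[(b)] For some $J\not\ni l$ with $|J|=s$, we have $|Z_S|\le\ln n$ for all nonempty $S\subseteq J$, and
\begin{equation}\label{eq:test}
\frac1M\sum_{S\subseteq J,\ |S|=r-1}Z_{S\cup\{l\}}^2\ge1+\delta .
\end{equation}
\end{enumerate}
There are at most $2m^{s+1}$ tests, each involving at most $s+1$ samples. For recovery, we output the list of patterns that occur in marked samples.

\subsection{Assumptions}
The lower bounds use the following assumption.
\begin{assumption}\label{ass:lower}
The odd integer $k\ge3$ is fixed, $k+1$ divides $n$, and $\G$ is drawn from the block ensemble. Moreover $m\nu^2\le n^{-\eps}$, where $\eps=\eps(n)$ is bounded and $\eps\ln\ln n\to\infty$.
\end{assumption}
Any constant $\eps>0$ is allowed. In all cases $n^\eps$ grows faster than every power of $\ln n$. We write
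\[
D=\eps k^2\ln n\ln\ln n .
\]
The filter is analyzed under a different assumption, which does not involve sparsity.
\begin{assumption}\label{ass:upper}
The game $\G$ is a strict LIG with a fixed margin $\gamma\in(0,1]$, and $m\le n^{O(1)}$.
\end{assumption}
For fixed $k$, the margin condition excludes no PSNE set of a strict $k$-sparse game. The sign of an affine function on $\{\pm1\}^k$, with values in $\{-1,0,1\}$, can take only finitely many forms. Fix one affine representative of each form and substitute these for the players' affine functions. This preserves strictness and the PSNE set, and gives a margin that depends only on $k$.

\subsection{Theoretical Guarantees}
The main step is to show that $s_k$ noise-free equilibria of a random block game are not too far from uniform in the chi-square sense. The lower bounds follow from this and from a low-degree counterpart. We then analyze the filter. All statements are for sufficiently large $n$.

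\subsubsection{The Joint Law of a Few Equilibria}
Let $\Omega=\{\pm1\}^j$. Call a $j\times h$ sign matrix \emph{balanced} if every row sums to zero, and let $\xi_1,\dots,\xi_h\in\Omega$ be the columns of a uniformly random balanced matrix. The first lemma is a special case of known inequalities for permanents: see \cite{cll} for the exponent $2$ and \cite{bc} for smaller exponents. We include a short proof.

\begin{lemma}\label{lem:bl}
For every even $h\ge4$ there is $p\in(1,2)$ such that, for all $j$ and all $g_1,\dots,g_h:\Omega\to[0,\infty)$,
\[
\E\prod_{i=1}^hg_i(\xi_i)\le\prod_{i=1}^h\|g_i\|_p .
\]
\end{lemma}
\begin{proof}
First let $j=1$ and normalize so that $\|g_i\|_2=1$. Then $g_i(y)=\cos\theta_i+y\sin\theta_i$ with $|\theta_i|\le\pi/4$. Generate the balanced row by choosing a uniform perfect matching of $[h]$ and giving each pair random opposite signs. A pair $\{i,i'\}$ contributes the factor $\cos(\theta_i+\theta_{i'})\in[0,1]$. Keep only one randomly chosen factor, and use $\cos\theta\le1-\theta^2/3$ for $|\theta|\le\pi/2$. Since $\sum_{i<i'}(\theta_i+\theta_{i'})^2\ge(h-2)\sum_i\theta_i^2$, we obtain
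\[
\E\prod_ig_i(\xi_i)\le1-c\sum_i\theta_i^2\le\prod_ie^{-c\theta_i^2},\qquad c=\frac{h-2}{3\binom h2}.
\]
Put $p=4/(2+c)$. H\"older's inequality gives $1=\|g_i\|_2^{1+c}\le\|g_i\|_p\|g_i\|_4^c$, while $\|g_i\|_4^4=1+\sin^22\theta_i\le e^{4\theta_i^2}$. Hence $\|g_i\|_p\ge e^{-c\theta_i^2}$, which settles $j=1$.

For larger $j$, condition on the first $j-1$ rows and apply this case to the last row. Then apply induction to the functions $\omega'\mapsto\|g_i(\omega',\cdot)\|_p$.
\end{proof}

Let $L_\G$ be the density of $\mu_\G$ with respect to $\U$. Then $\bar L_j=\E_\G L_\G^{\otimes j}$ is the joint density of $j$ equilibria drawn independently from one random game.

\begin{lemma}\label{lem:chi}
Under Assumption \ref{ass:lower}, for all $1\le j\le s_k$,
\[
\|\bar L_j\|_2^2\le2^j\exp\big(k^2(1+k^{-2})^j\big)\le n^{\eps j/2}.
\]
\end{lemma}
\begin{proof}
The function $(1+k^{-2})^j/j$ is log-convex in $j$. On $[1,s_k]$ it is therefore at most $\max\{2,\ln n/s_k\}=o(\eps\ln n)$, which gives the second inequality. We prove the first in three steps. The notation $\tO$ hides factors $2^{O(j)}\le(\ln n)^{O(1)}$.

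\emph{Step 1: an integral formula.} Arrange the $j$ equilibria as the rows of a matrix with columns $X_1,\dots,X_n\in\Omega$. For $a\subseteq[j]$ let $\chi_a(\omega)=\prod_{l\in a}\omega_l$. The Fourier coefficients of $\bar L_j$ are the numbers $\E\prod_i\chi_{a_i}(X_i)$. The signs $\sigma_i$ make such a coefficient vanish if some $|a_i|$ is odd, and have no effect otherwise.

Let $\mathcal A$ be the family of the $d=2^{j-1}$ even subsets of $[j]$. By exchangeability of the columns, a coefficient with all $a_i\in\mathcal A$ depends only on the vector $\alpha$ of multiplicities of the sets $a_i$. Call it $c_\alpha$. For $t\in\mathbb C^{\mathcal A}$ put
\[
f_t=\sum_{a\in\mathcal A}t_a\chi_a,\qquad\phi(t)=\E\prod_{i=1}^hf_t(\xi_i).
\]
Parseval's identity and the independence of the blocks give
\[
\|\bar L_j\|_2^2=\sum_{|\alpha|=n}\frac{n!}{\alpha!}c_\alpha^2,\qquad
\phi(t)^N=\E\prod_{i=1}^nf_t(X_i)=\sum_{|\alpha|=n}\frac{n!}{\alpha!}c_\alpha t^\alpha .
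\]
For $t$ uniform on the unit sphere of $\mathbb C^d$, distinct monomials are orthogonal and $\E|t^\alpha|^2=(d-1)!\,\alpha!/(n+d-1)!$. Therefore
\begin{equation}\label{eq:integral}
\|\bar L_j\|_2^2=\binom{n+d-1}{d-1}\E_t|\phi(t)|^{2N}.
\end{equation}

\emph{Step 2: where $|\phi|$ is close to one.} Let $\tau=n^{-0.9}$, and suppose $|t|=1$ and $|\phi(t)|\ge1-\tau$. Write $f=f_t$, so that $\|f\|_2=1$. Lemma \ref{lem:bl} and H\"older's inequality give
\[
1-\tau\le\E\prod_i|f(\xi_i)|\le\|f\|_p^h\le\|f\|_1^{h(2/p-1)}\le1 .
\]
Hence $\E(|f|-1)^2=2-2\|f\|_1=O(\tau)$, and $|f|=1+\tO(\sqrt\tau)$ at every point of $\Omega$. Put $g=f/|f|$ and $\zeta=\phi(t)/|\phi(t)|$. Then
\[
\E\Big[\prod_i|f(\xi_i)|\cdot\Big|\prod_ig(\xi_i)-\zeta\Big|^2\Big]=2\,\E\prod_i|f(\xi_i)|-2|\phi(t)|\le2\tau .
\]
Each balanced matrix has probability at least $2^{-hj}$. So $\prod_ig(\xi_i)=\zeta+\tO(\sqrt\tau)$ for \emph{every} balanced matrix.

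Let $\omega^{\oplus l}$ be $\omega$ with entry $l$ flipped, and put $\lambda_l(\omega)=g(\omega^{\oplus l})/g(\omega)$. Suppose $\omega_l=-\omega'_l$. The columns $\omega,\omega',-\omega,-\omega'$, completed by opposite pairs, form a balanced matrix. It remains balanced when entry $l$ is flipped in the first two columns. Comparing the two matrices gives
\[
\lambda_l(\omega)\lambda_l(\omega')=1+\tO(\sqrt\tau).
\]
Since $g$ is an even function, $\lambda_l(-\omega')=\lambda_l(\omega')$, so this relation holds for all $\omega$ and $\omega'$. Taking $\omega=\omega'=\mathbf 1$ shows that $\lambda_l(\mathbf 1)$ is within $\tO(\sqrt\tau)$ of $+1$ or $-1$. Taking $\omega'=\mathbf 1$ shows that every $\lambda_l(\omega)$ is within $\tO(\sqrt\tau)$ of the same sign. Let $a$ be the set of $l$ for which this sign is $-1$. Flipping one entry at a time gives $f=g(\mathbf 1)\chi_a+\tO(\sqrt\tau)$ pointwise. As $f$ is even, $a\in\mathcal A$, and
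\begin{equation}\label{eq:cap}
\sum_{a'\ne a}|t_{a'}/t_a|^2\le n^{-0.8}.
\end{equation}

\emph{Step 3: evaluating the integral.} The region $|\phi|<1-\tau$ contributes at most $(n+d)^de^{-2N\tau}=o(1)$ to \eqref{eq:integral}. The rest is covered by the $d$ regions \eqref{eq:cap}. These contribute equally, because multiplying $f_t$ by $\chi_a$ permutes the coordinates of $t$ and preserves $|\phi|$. The latter holds because $\prod_i\chi_a(\xi_i)$ is constant on balanced matrices.

Take $a=\emptyset$ and put $z=(t_{a'}/t_\emptyset)_{a'\neq\emptyset}$. This vector has density $(d-1)!\,\pi^{1-d}(1+|z|^2)^{-d}$ on $\mathbb C^{d-1}$, and $|\phi(t)|^{2N}=|\phi(1,z)|^{2N}(1+|z|^2)^{-n}$. Entries of a balanced row have mean zero and pairwise correlation $-1/k$. Thus, with sums over nonempty even sets,
\begin{equation}\label{eq:taylor}
\phi(1,z)=1+\binom h2\sum_{a}k^{-|a|}z_a^2+\tO(|z|^3)\qquad(|z|\le1).
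\end{equation}
Put $\kappa_a=k^{1-|a|}\le1/3$. For $|z|\le n^{-0.4}$ it follows that
\[
|\phi(t)|^{2N}=(1+o(1))\exp\Big(-n\sum_a\big(|z_a|^2-\kappa_a\,\mathrm{Re}\,z_a^2\big)\Big).
\]
The exponential has integral $(\pi/n)^{d-1}\prod_a(1-\kappa_a^2)^{-1/2}$ over $\mathbb C^{d-1}$. Also $\binom{n+d-1}{d-1}(d-1)!=(1+o(1))n^{d-1}$. Hence, uniformly in $j\le s_k$,
\[
\|\bar L_j\|_2^2\le(1+o(1))\,d\prod_a(1-\kappa_a^2)^{-1/2}\le2^j\exp\Big(\sum_a\kappa_a^2\Big).
\]
Finally $\sum_a\kappa_a^2\le k^2(1+k^{-2})^j$ by the binomial theorem.
\end{proof}

For larger $j$ we bound only the part $\bar L_j^{\le2D}$ of $\bar L_j$ of degree at most $2D$.

\begin{lemma}\label{lem:degree}
Under Assumption \ref{ass:lower}, $\|\bar L_j^{\le2D}\|_2^2\le n^{\eps j/2}$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Put $j_0=k^2\ln\ln n\le s_k$. By Lemma \ref{lem:chi} we may assume $j>j_0$. Let $\rho=\sqrt{j_0/j}$. We keep the notation of Step 1 above, but now $a$ ranges over nonempty even sets and $\alpha$ records only their multiplicities. Define
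\[
\psi(z)=\phi\big(1,(\rho^{|a|/2}z_a/\sqrt n)_a\big),\qquad
\Big\|\sum_\alpha F_\alpha z^\alpha\Big\|_*^2=\sum_{|\alpha|\le D}\alpha!\,F_\alpha^2 .
\]
There are $(n)_{|\alpha|}/\alpha!$ characters of type $\alpha$, where $(n)_v=n(n-1)\cdots(n-v+1)$. Their degree is $w(\alpha)=\sum_a|a|\alpha_a\ge2|\alpha|$. The coefficient of $z^\alpha$ in $\psi^N$ is $(n)_{|\alpha|}\,c_\alpha\,\rho^{w(\alpha)/2}n^{-|\alpha|/2}/\alpha!$. Since $(n)_v=(1-o(1))n^v$ for $v\le D$,
\begin{equation}\label{eq:fock}
\|\bar L_j^{\le2D}\|_2^2\le(1+o(1))\,\rho^{-2D}\,\|\psi^N\|_*^2 .
\end{equation}

Write $N(\psi-1)=Q+P_3+\dots+P_h$, where $P_v$ is homogeneous of degree $v$. As in \eqref{eq:taylor}, the quadratic part is $Q=\frac12\sum_a\rho^{|a|}\kappa_az_a^2$. For a homogeneous polynomial of degree $v\le D$, the square of $\|\cdot\|_*$ is $v!$ times the squared Frobenius norm of its symmetric coefficient tensor. Let $Y$ be a uniform balanced row. Summing over all subsets $a_1,\dots,a_v$ of $[j]$ and using independence of the rows,
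\begin{align*}
\|P_v\|_*^2&\le O(n^{2-v})\sum_{a_1,\dots,a_v}\rho^{\sum_i|a_i|}\Big(\E\prod_{i\le v}\chi_{a_i}(\xi_i)\Big)^2\\
&=O(n^{2-v})\Big(\sum_{I\subseteq[v]}\rho^{|I|}\Big(\E\prod_{i\in I}Y_i\Big)^2\Big)^j
\le O(n^{-1})(1+2^h\rho^2)^j\le n^{-1+o(1)} .
\end{align*}
Here we used $\E Y_i=0$ and $\rho^2j=j_0$, so the bound is uniform in $j$.

Symmetrizing a tensor does not increase its Frobenius norm. Hence $\|PF\|_*\le D^{v/2}\|P\|_*\|F\|_*$ whenever $P$ is homogeneous of degree $v$ and $F$ is a power series. Let $\bar P$ be $\sum_vP_v$ with every coefficient replaced by its absolute value. Multiplication by $\bar P$ then has operator norm $o(1)$ for $\|\cdot\|_*$. The coefficients of $\psi^N$ are bounded in absolute value by those of $e^{\bar P}e^Q$, so $\|\psi^N\|_*\le(1+o(1))\|e^Q\|_*$. From $\sum_i\binom{2i}i(y/2)^{2i}=(1-y^2)^{-1/2}$ we get
\[
\|e^Q\|_*^2\le\prod_a\big(1-\rho^{2|a|}\kappa_a^2\big)^{-1/2}\le\exp\big(k^2(1+\rho^2/k^2)^j\big)\le n^{k^2}\le n^{j/\ln\ln n}.
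\]
Finally, $\ln y\le y/e$ gives $\rho^{-2D}=(j/j_0)^D\le n^{\eps j/e}$. Insert these bounds in \eqref{eq:fock}, and use $1/e<1/2$ and $\eps\ln\ln n\to\infty$.
\end{proof}

The next lemma moves the average over games outside the square.

\begin{lemma}\label{lem:operator}
Under Assumption \ref{ass:lower}, let $f$ be a real function of $j\ge1$ joint actions. If $j\le s_k$ or $\deg f\le D$, then
\[
\E_\G\langle L_\G^{\otimes j},f\rangle^2\le n^{\eps j/2}\|f\|_2^2 .
\]
\end{lemma}
\begin{proof}
Suppose $j\le s_k$. Let $\Phi$ map $f$ to the function $\G\mapsto\langle L_\G^{\otimes j},f\rangle$. The operator $\Phi\Phi^*$ has the symmetric nonnegative kernel $\langle L_\G,L_{\G'}\rangle^j$. Signed permutations of the players act transitively on the ensemble and preserve this kernel. So all its rows have the same average, namely $\|\bar L_j\|_2^2$. This average is therefore the norm of $\Phi\Phi^*$, and Lemma \ref{lem:chi} applies.

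If $\deg f\le D$, the left side equals $\langle\bar L_{2j},f\otimes f\rangle\le\|\bar L_{2j}^{\le2D}\|_2\|f\|_2^2$, and Lemma \ref{lem:degree} applies.
\end{proof}

\subsubsection{Lower Bounds}
We can now prove the main lower bound. Variances and covariances without a subscript refer to the joint law of $\G$ and the samples. Bounding the variance from below by conditioning on the noise is a device of Schramm and Wein \cite{sw}.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass:lower}, let $T$ be a statistic of order at most $s_k$, or of degree at most $D=\eps k^2\ln n\ln\ln n$. Then
\begin{equation}\label{eq:detect}
\E_\G\big(\E[T\mid\G]-\E_0T\big)^2\le n^{-\eps/3}\Var_0T,
\end{equation}
and for every real function $\theta$ of the game,
\begin{equation}\label{eq:estimate}
\Cov\big(T,\theta(\G)\big)^2\le n^{-\eps/3}\,\Var T\,\Var\theta(\G).
\end{equation}
\end{theorem}
For example, $\theta$ may be a weight $W_{ij}$, or may indicate whether a given pattern is feasible or a given joint action is an equilibrium.
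\begin{proof}
Constant statistics are trivial, so assume $\E_0T=0$ and $\Var_0T=1$. Group the Fourier expansion of $T$ by the set $J$ of samples that a character involves. This gives $T=\sum_JT_J$ with $1\le|J|\le D$ and $\sum_J\|T_J\|_2^2=1$. Each $T_J$ has mean zero under $\U$ in each of its samples, and satisfies the same bound on order or degree as $T$.

Generate the data as follows. Draw uniform joint actions $\mathbf y=(\mathbf y^{(1)},\dots,\mathbf y^{(m)})$ independently of $\G$. Replace each one, independently with probability $\nu$, by a fresh draw from $\mu_\G$. For disjoint $I$ and $J$, let $T_{I,J}$ be the function of $\G$ and $(\mathbf y^{(l)})_{l\in I}$ obtained from $T_{I\cup J}$ by integrating the samples in $J$ against $\mu_\G$. Then
\begin{equation}\label{eq:split}
\E[T\mid\G,\mathbf y]=\sum_I(1-\nu)^{|I|}T_I(\mathbf y)+\sum_I(1-\nu)^{|I|}\Delta_I,
\qquad\Delta_I=\sum_{\emptyset\ne J\subseteq[m]\setminus I}\nu^{|J|}T_{I,J}.
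\end{equation}
Lemma \ref{lem:operator}, applied with the samples in $I$ fixed, gives $\E T_{I,J}^2\le n^{\eps|J|/2}\|T_{I\cup J}\|_2^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\E\Delta_I^2\le\Big(\sum_{J\ne\emptyset}(D\nu^2n^{\eps/2})^{|J|}\Big)\sum_{J\subseteq[m]\setminus I}D^{-|J|}\|T_{I\cup J}\|_2^2 .
\]
The first factor is at most $\exp(Dn^{-\eps/2})-1$. The second, summed over $I$, is at most $(1+1/D)^D\le e$. Hence
\begin{equation}\label{eq:remainder}
\sum_I\E\Delta_I^2=O(Dn^{-\eps/2})=o(n^{-\eps/3}).
\end{equation}
Averaging \eqref{eq:split} over $\mathbf y$ shows that $\E[T\mid\G]=\Delta_\emptyset$, which proves \eqref{eq:detect}.

Given $\G$, the functions $\Delta_I$ are orthogonal. So the second sum in \eqref{eq:split} has second moment $o(1)$. The first has variance at least $(1-\nu)^{2D}=1-o(1)$, because $\nu\le n^{-\eps/2}$. Thus $\Var T\ge\Var\E[T\mid\G,\mathbf y]\ge1-o(1)$. Since $\Cov(T,\theta)=\Cov(\Delta_\emptyset,\theta)$, inequality \eqref{eq:estimate} follows from \eqref{eq:remainder}.
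\end{proof}

The same moments control adaptive queries, in the manner of \cite{bbhls}.

\begin{theorem}\label{thm:sq}
Under Assumption \ref{ass:lower}, there is a valid $\mathrm{VSTAT}(m)$ oracle for $P_\G$ with which every algorithm making at most $n^{\eps s_k/3}$ queries recovers $\NE(\G)$ with probability $o(1)$.
\end{theorem}
\begin{proof}
The oracle answers $\E_\U f$ whenever that is allowed, and $\E_{P_\G}f$ otherwise. Let $f$ be a nonconstant query with $a=\E_{P_\G}f$, and put $g=(f-\E_\U f)/\sqrt{\Var_\U f}$. Then
\[
(a-\E_\U f)^2=\nu^2\langle L_\G,g\rangle^2\Var_\U f,\qquad a(1-a)\ge\Var_{P_\G}f\ge(1-\nu)\Var_\U f .
\]
So the answer $\E_\U f$ is allowed unless $\langle L_\G,g\rangle^2\ge n^\eps/2$. Apply Lemma \ref{lem:operator} to $g^{\otimes j}$ with $j=\lfloor s_k\rfloor$. By Markov's inequality, this exception has probability at most $(2n^{-\eps/2})^j$.

Fix the algorithm's random choices and follow its run when every answer is $\E_\U f$. By a union bound, this is the actual run with probability $1-o(1)$. Its output is independent of $\G$, and so is correct with probability $o(1)$.
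\end{proof}

\subsubsection{Recovering the PSNE Set}
Strictness enters the analysis of the filter only through the following lemma. It holds for every distribution on the equilibria, so we can apply it to the samples that the filter has missed.

\begin{lemma}\label{lem:inflate}
Let $\G$ be a strict LIG with margin $\gamma$, and let $r\ge2$ be even with $n\gamma^{2r}\ge8$. Draw $\mathbf y^{(1)},\dots,\mathbf y^{(r)}$ independently from any one distribution on $\NE(\G)$, and put $Z=n^{-1/2}\sum_i\prod_ly_i^{(l)}$. Then $\E Z^2\ge1+\gamma^r/2$.
\end{lemma}
\begin{proof}
Let $\mathbf y$ be one draw and take expectations in \eqref{eq:margin}. This shows that each player $i$ has either $|\E y_iy_j|\ge\gamma$ for some $j\ne i$, or $|\E y_i|\ge\gamma$. If at least half the players are of the first kind, then
\[
\E Z^2=\frac1n\sum_{i,j}(\E y_iy_j)^r\ge1+\gamma^r/2 .
\]
Otherwise $\E Z^2\ge(\E Z)^2=\frac1n\big(\sum_i(\E y_i)^r\big)^2\ge n\gamma^{2r}/4\ge2$.
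\end{proof}

We also use the Hanson--Wright inequality \cite{rv}. There is an absolute constant $c_0>0$ such that, for $\x\sim\U$, every real matrix $B$ and every $t>0$,
\[
\Pr\big\{|\x^TB\x-\tr B|\ge t\big\}\le2\exp\big(-c_0\min\{t^2/\|B\|_F^2,\ t/\|B\|_{\mathrm{op}}\}\big).
\]

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:upper}, the product filter runs in time $m^{s+1}n^{1+o(1)}$. The number $R=n^{4/r}$ satisfies $R=n^{\Theta(1/\ln\ln n)}$, and the following hold.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, no noise sample is marked.
\item[(ii)] For every outcome, fewer than $R$ signal samples are unmarked.
\item[(iii)] Suppose also that $\G$ is $k$-sparse for a fixed $k$, and that $m\ge4R/(\nu\pmin)$. With probability $1-o(1)$, the patterns of the marked samples are exactly the feasible patterns. They therefore determine $\NE(\G)$ through \eqref{eq:local}.
\end{enumerate}
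\end{theorem}
\begin{proof}
We first record the sizes of the parameters. The sum of $\binom sv\gamma^{2v}$ over odd $v$ is $\frac12((1+\gamma^2)^s-(1-\gamma^2)^s)$, and $v=r-1$ gives its largest term. Hence
\begin{equation}\label{eq:power}
M\delta^2=\Omega\big((1+\gamma^2)^s/s\big)=\omega(s\ln n).
\end{equation}
In particular $\binom s{r-1}\ge\ln n=e^{\Omega(s)}$, which forces $r=\Theta(s)$ and gives the size of $R$. The numbers $2^s$, $M$ and $1/\delta$ are bounded by powers of $\ln n$, whereas $R$ grows faster than every such power. Each test takes time $n^{1+o(1)}$.

(i) Condition on which samples are noise. A noise sample $\x=\x^{(l)}$ is uniform and independent of all the others. By Hoeffding's inequality, a given test (a) marks it with probability at most $2e^{-(\ln n)^2/2}$.

For a test (b), condition on the samples in $J$, and assume $|Z_S|\le\ln n$ for all nonempty $S\subseteq J$. For each $S\subseteq J$ of size $r-1$, let $\mathbf v_S$ be $n^{-1/2}$ times the coordinatewise product of the samples in $S$. These $M$ unit vectors have pairwise inner products $Z_{S\triangle S'}/\sqrt n$, of absolute value at most $\ln n/\sqrt n$. Their Gram matrix thus has norm at most $2$. So $B=\sum_S\mathbf v_S\mathbf v_S^T$ satisfies $\tr B=M$, $\|B\|_{\mathrm{op}}\le2$ and $\|B\|_F^2\le2M$. Inequality \eqref{eq:test} says that $\x^TB\x\ge(1+\delta)M$, which has probability at most $2e^{-c_0M\delta^2/2}$.

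By \eqref{eq:power}, each test marks a noise sample with probability $e^{-\omega(s\ln n)}$. There are only $e^{O(s\ln n)}$ tests, so (i) follows.

(ii) Let $H$ be the set of indices of unmarked signal samples, and suppose $|H|\ge R$. By test (a), $|Z_S|\le\ln n$ for every nonempty $S\subseteq H$ with $|S|\le s$. Draw $r$ indices independently and uniformly from $H$, and let $S$ be the set of those drawn an odd number of times. Lemma \ref{lem:inflate} gives $\E Z_S^2\ge1+2\delta$.

We bound the contribution of draws with a repetition. If $S=\emptyset$, then $Z_S^2=n$ and the draws can be split into equal pairs, which has probability at most $(r/R)^{r/2}$. If there is a repetition and $S\neq\emptyset$, then $|S|\le r-2<s$ and so $Z_S^2\le(\ln n)^2$. This case has probability at most $r^2/R$. Together the two cases contribute at most
\[
r^{r/2}/n+r^2(\ln n)^2/R\le\delta .
\]
Hence the average of $Z_S^2$ over the $r$-element subsets of $H$ is at least $1+\delta$. This average equals the average of the left side of \eqref{eq:test} over all $J\subseteq H$ of size $s$ and all $l\in H\setminus J$. So some test (b) marks an element of $H$, a contradiction.

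(iii) The number of signal samples that contain a given feasible pattern is binomial with mean at least $4R$. By Chernoff's bound it exceeds $R$ except with probability at most $e^{-R}$. There are at most $(2n)^{k+1}$ patterns. By (ii), with probability $1-o(1)$ every feasible pattern occurs in a marked sample. On the event in (i), no other pattern does.
\end{proof}

The following remarks compare the bounds in several regimes.

\begin{remark}[Polynomially small signal]
Let $\nu=n^{-\beta}$ for a constant $\beta>0$. For every strict $k$-sparse game with $\pmin=n^{-o(1)}$, Theorem \ref{thm:upper} gives exact recovery from $\nu^{-1-o(1)}$ samples in time $n^{O(\log\log n)}$. On the block ensemble no method can lower this sample exponent. There, by Theorems \ref{thm:lower} and \ref{thm:sq}, any fixed exponent below $2$ requires order above $s_k$, degree $\Omega(\log n\log\log n)$, or $n^{\Omega(\log\log n)}$ queries, in the respective class.

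The constant in $s_k$ cannot be improved in \eqref{eq:detect}. Run the filter on the ensemble with $\gamma=1/k$ and $m=\lceil4R/(\nu\pmin)\rceil$, so that Assumption \ref{ass:lower} holds with $\eps=\beta/2$. The number $T$ of successful tests is a statistic of order $s+1=(1+o(1))s_k$. The proof of (i) gives $\E_0T^2\le4m^{2s+2}e^{-\omega(s\ln n)}=o(1)$, while (iii) gives $\E[T\mid\G]\ge1-o(1)$ for every game in the ensemble.
\end{remark}

\begin{remark}[Signal levels that allow both kinds of efficiency]
Write $\nu=n^{-A/\ln\ln n}$, and consider strict $k$-sparse games with $\pmin=\Omega(1)$. If $A\ge1$ is constant, the filter runs in polynomial time and needs only $\nu^{-1-O(1/A)}$ samples. Now let $A\to\infty$ with $\nu\ge n^{-O(1)}$, and let $m\le\nu^{-2+c}$ for a constant $c>0$. On the block ensemble, Assumption \ref{ass:lower} holds with $\eps=cA/\ln\ln n$. Polynomials of degree $O(\log n)$ and algorithms making polynomially many statistical queries then fail. The polynomial-time guarantee and these lower bounds thus meet at $\nu=n^{-\Theta(1/\log\log n)}$.
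\end{remark}

\begin{remark}[The guarantee stated in \cite{gh16}]\label{rem:source}
In the notation of \cite{gh16}, the block games with $\nu\le1/2$ satisfy both of its assumptions, with $\rho_{\min}=1$, $C_{\min}=\frac12(e^{k/2}+e^{-k/2})^{-2}$ and $D_{\max}=k$. The quantity $K$ in its Theorem~1 tends to a positive constant as $\nu\to0$. That theorem would therefore give recovery from $O(\log n)$ samples at $\nu=n^{-\beta}$, where every method fails because $m\nu\to0$. So it cannot hold as stated in this regime. Its proof argues only that the true equilibria remain equilibria of the learned game, and does not address the reverse inclusion. Our proofs do not rely on it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For strict sparse games without rare local patterns, the cost of a weak signal can be reduced from $\nu^{-2}$ to $\nu^{-1}n^{o(1)}$ samples by comparing $O(\log\log n)$ observations at a time. For margin $1/k$ with $k\ge3$ odd, the order needed to tell signal from noise at this sample size, when $\nu=n^{-\beta}$, is $(1+o(1))\ln\ln n/\ln(1+k^{-2})$ in the worst case. These results are asymptotic, and we make no claim about the filter at practical sizes.

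Three questions remain. The first is whether a reduction from a standard hardness assumption can extend the $n^{\Omega(\log\log n)}$ barrier to all algorithms. The second is whether the constant $1/\ln(1+\gamma^2)$ is optimal for the other margins. The third is whether the loss of $n^{O(1/\log\log n)}$ signal samples can be avoided within the same running time.

\begin{thebibliography}{99}
\bibitem{kls} M. Kearns, M. Littman and S. Singh. Graphical models for game theory. \emph{UAI}, 2001.
\bibitem{io} M. Irfan and L. Ortiz. On influence, stable behavior, and the most influential individuals in networks: A game-theoretic approach. \emph{Artificial Intelligence}, 215, 2014.
\bibitem{ho} J. Honorio and L. Ortiz. Learning the structure and parameters of large-population graphical games from behavioral data. \emph{JMLR}, 16, 2015.
\bibitem{gh16} A. Ghoshal and J. Honorio. From behavior to sparse graphical games: Efficient recovery of equilibria. arXiv:1607.02959, 2016.
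\bibitem{gh17} A. Ghoshal and J. Honorio. Learning graphical games from behavioral data: Sufficient and necessary conditions. \emph{AISTATS}, 2017. arXiv:1703.01218.
\bibitem{hon} J. Honorio. On the sample complexity of learning graphical games. arXiv:1601.07243, 2016.
\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64, 2017.
\bibitem{dgklp} I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
\bibitem{hop} S. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{kun} D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
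\bibitem{bbhls} M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem{gl} O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem{lyu} V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. \emph{RANDOM}, 2005.
\bibitem{bhjk} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{cl} X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.
\bibitem{cll} E. Carlen, E. Lieb and M. Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 13, 2006.
\bibitem{bc} A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 60, 2024.
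\bibitem{sw} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.
\end{thebibliography}

\end{document}
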